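# Repeated Labels in Distribution-free Learning of Probabilistic Concepts: A Strict Hierarchy for Statistical Queries and under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

In the p-concept model of Kearns and Schapire, each instance comes with one random label. We ask what an efficient learner gains from several independent labels. For every constant $k$, and more generally for $k=O(\log n)$, we construct a class of p-concepts with $k+2$ values that is polynomially learnable under every distribution, by statistical queries, from $k+1$ labels per instance. With only $k$ labels, a statistical query algorithm needs exponentially many queries or exponentially small tolerance even to find a good decision rule. Assuming that learning with errors (LWE) is hard for a subexponential modulus-to-noise ratio, no polynomial-time algorithm of any kind finds one.

For statistical query learning to inverse-polynomial accuracy, we then determine the entire hierarchy of polynomially bounded label counts. Having $K(n)$ labels is more powerful than having $k(n)<K(n)$ exactly when, along some infinite sequence of $n$, either $k=O(\log n)$ or $K/k\to\infty$.

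## 1 Introduction

Here are three situations in which data must be labeled.

A hospital wants to predict how likely a radiologist is to flag a scan. It can have a million scans read once each, or half a million read twice each.

A journal wants a model of its referees. Every submission has received three reports, and the editors wonder whether a fourth would have taught them anything.

An experimenter chooses random settings for a quantum device and records a single bit. She may repeat the measurement several times before changing the settings.

In each case the object of interest is a *probabilistic concept*, or *p-concept*, in the sense of Kearns and Schapire [13]. This is a function $c$ giving the probability $c(x)$ that instance $x$ is labeled 1. Their model supplies one label per instance, on the grounds that an instance will seldom recur. In the situations above, the number of labels is a choice.

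If computation is free, that choice matters little. A class of $2^{\mathrm{poly}(n)}$ p-concepts can be learned from polynomially many singly labeled examples by minimizing quadratic loss [13]. The efficient algorithms of Kearns and Schapire also need just one label. One might therefore hope for a general theorem saying that a bounded number of repeated labels can be replaced by polynomially many fresh examples.

We show that this hope fails at every level. For each $k=O(\log n)$ we give a class that is polynomially learnable from $k+1$ labels per instance, but for which $k$ labels do not suffice to find a good decision rule. The lower bound is unconditional and exponential for algorithms that use Kearns's statistical queries [12]. Under the LWE assumption stated in Section 7, it applies to all polynomial-time algorithms. For constant $k$, our use of $k+2$ probability values is the least possible in a statistical query separation.

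We also find where this behavior ends. Once $k$ grows faster than $\log n$, a statistical query learner working to inverse-polynomial accuracy can simulate any constant multiple of $k$ labels. It cannot in general simulate an unbounded multiple. Theorems 8.1 and 8.2 state these results formally.

Kearns and Schapire end their paper by asking what computational hardness might look like for p-concepts. The familiar answer is noisy parity [6], whose difficulty disappears once about $\log n$ labels allow the noise to be voted away. In our classes the difficulty disappears when a single label is added, even if it is only the second.

Repeated labels have been studied for other purposes. Johnson et al. [11] and Ahdritz et al. [1] use them to measure a predictor's uncertainty, and Gan et al. [8] study the trade between inputs and repetitions for certain quantum models. When there are no instances, and one seeks only the distribution of the biases of many coins, the number of tosses per coin limits what can be identified [17, 21]. Vinayak et al. [22] found that this estimation problem changes character at logarithmically many tosses. The approximation theory in our Section 3 is of the same kind as theirs. Those limits are information-theoretic, whereas in our setting one label already carries enough information. We know of no earlier computational hierarchy for distribution-free learning of p-concepts.

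The construction uses a panel of $k+1$ judges, each holding a fixed opinion of each instance. A label is the opinion of a random judge. The parity of the opinions is invisible in $k$ labels, but can be estimated from $k+1$. We make the opinions pseudorandom subject to their parity, and let the parities reveal the key.

For a fixed distribution this would be easy, since part of the domain could be set aside to spell out the key. A distribution-free learner must also succeed when the distribution avoids that part, and even when it is chosen with knowledge of the key. Our main technical step is a parity pattern from which the key can be recovered, by statistical queries, under *every* distribution without heavy points. We must then deal with a circularity: the key hides the parities, and the parities reveal the key.

## 2 The learning model

We follow Kearns and Schapire [13]. A p-concept is a function $c:X\to[0,1]$. A class $\mathcal C=\bigcup_n\mathcal C_n$ has domains $X_n$ consisting of strings of length polynomial in $n$. An example with *$k$ labels* consists of an instance $x$ drawn from an unknown, arbitrary distribution $D$, together with $k$ independent bits, each equal to 1 with probability $c(x)$. Only the number $j$ of ones is informative.

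A function $h:X\to[0,1]$ is an *$(\epsilon,\gamma)$-good model of probability* if $\Pr_D[|h-c|>\gamma]\le\epsilon$. The *predictive error* of a decision rule $h:X\to\{0,1\}$ is its probability of disagreeing with a fresh label. The least possible predictive error is $1/2-\mathbf E_D|c-1/2|$, and a rule is *$\epsilon$-good* if it comes within $\epsilon$ of this value.

A class is *polynomially learnable from $k$ labels* if, for every target and distribution, an $(\epsilon,\gamma)$-good model can be found with probability $1-\delta$ in time polynomial in $n,1/\epsilon,1/\gamma,1/\delta$. We use three facts from [13, Lemmas 2.1 and 2.2, Theorem 4.1].

- Thresholding an $(\epsilon,\gamma)$-good model at $1/2$ gives an $(\epsilon+2\gamma)$-good decision rule.
- If $\mathbf E_D(h-c)^2\le\epsilon\gamma^2$, then $h$ is $(\epsilon,\gamma)$-good.
- The expected quadratic loss of $h$ on a label exceeds that of $c$ by exactly $\mathbf E_D(h-c)^2$.

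Throughout, parameters such as $k$ and $K$ are positive integers that are bounded by, and computable in time, $\mathrm{poly}(n)$. Hypotheses are circuits. Lower bounds are asserted for sufficiently large $n$.

### 2.1 Statistical queries

A *$k$-label query* is a function $\phi:X\times\{0,\dots,k\}\to[-1,1]$. An answer with *tolerance* $\tau$ is any number within $\tau$ of $\mathbf E\,\phi(x,j)$. An efficient algorithm presents its queries as circuits and uses inverse-polynomial tolerance. It can then be run on examples, by answering each query with an empirical average [12].

We call a class *SQ-learnable from $k$ labels* if, for every constant $a$, some efficient algorithm using $k$-label queries finds an $(n^{-a},n^{-a})$-good model with probability at least $2/3$. It must do so in time $\mathrm{poly}(n)$, for all large $n$, all targets and all distributions. This is what we mean by inverse-polynomial accuracy.

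For $g:\{0,\dots,k\}\to\mathbb R$, write
$$(B_kg)(p)=\sum_{j=0}^k\binom kj p^j(1-p)^{k-j}g(j).$$
This is the expected value of $g(j)$ at an instance with $c(x)=p$.

### 2.2 Standard tools

Besides Hoeffding's inequality, we use the following results.

- *Jackson's theorem* [19]. A $\lambda$-Lipschitz function on $[0,1]$ is uniformly within $O(\lambda/d)$ of a polynomial of degree $d$.
- *Hypercontractivity* [15, Theorem 9.21]. If $Q$ has degree at most 2 in independent uniform signs, then $\|Q\|_p\le(p-1)\|Q\|_2$ for $p\ge2$.
- *List decoding* [10]. Given $P$ distinct points of $\mathbb F_q^2$, one can list in time $\mathrm{poly}(P,q,n)$ all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{nP}$ of the points. The points may share first coordinates.

## 3 Efficient simulation: When extra labels do not help

We begin with two positive results. They mark the limits of any separation by statistical queries.

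### 3.1 Few values

**Theorem 3.1** *Let $V\subset[0,1]$ be a fixed set of at most $k+1$ rationals. For p-concepts with values in $V$, any $K$-label query with tolerance $\tau$ can be answered efficiently by one $k$-label query with tolerance $\tau/C_V$, where $C_V$ depends only on $V$.*

**Proof:** For each $x$, interpolate $B_K\phi(x,\cdot)$ on $V$ by a polynomial of degree less than $|V|$. Its coefficients are bounded in terms of $V$. Replace each monomial $p^i$ by its unbiased estimator $\binom ji/\binom ki\in[0,1]$, and rescale. ■

### 3.2 Many labels

Let $L_0,L_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|L_i|\le\sqrt{2i+1}$. The next lemma rests on an eigenvalue computation of Derriennic [7], which we repeat. A bound like its first part appears in [22].

**Lemma 3.2**

1. *If $P$ has degree $d\le k/2$ and $\|P\|_{L^2[0,1]}\le1$, then $P=B_kg$ for some $g$ with $|g|\le(d+1)e^{4d^2/k}$.*
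2. *If $|g|\le1$, then $|\langle B_kg,L_i\rangle|\le e^{-i^2/(6k)}$ for $i\le k$.*

**Proof:** Give $\{0,\dots,k\}$ the uniform probability measure. The adjoint of $B_k$ is then an averaging operator: $(B_k^*f)(j)$ is the mean of $f$ under the $\mathrm{Beta}(j+1,k-j+1)$ distribution. In particular, $B_k^*$ sends $p^i$ to
$$\frac{(j+1)\cdots(j+i)}{(k+2)\cdots(k+i+1)}.$$
For $i\le k$, it follows that $B_kB_k^*p^i$ has degree $i$ and leading coefficient
$$\lambda_i=\prod_{r=0}^{i-1}\frac{k-r}{k+2+r}.$$
Since $B_kB_k^*$ is self-adjoint and does not increase degrees, $B_kB_k^*L_i=\lambda_iL_i$.

Each factor of $\lambda_i$ is at most $1-(2r+2)/(3k)$, so $\lambda_i\le e^{-i^2/(3k)}$. If $i\le k/2$, the reciprocal of each factor is at most $1+2(2r+2)/k$, so $1/\lambda_i\le e^{4i^2/k}$.

For the first part, write $P=\sum_{i\le d}a_iL_i$ and take $g=\sum_i a_i\lambda_i^{-1}B_k^*L_i$. The bound follows because $\sum_i|a_i|\sqrt{2i+1}\le d+1$. For the second part,
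$$|\langle B_kg,L_i\rangle|\le\|B_k^*L_i\|_2=\sqrt{\lambda_i}.\qquad ■$$

**Theorem 3.3** *Let $0<\tau<1$ and $d=\lceil\sqrt{6K\ln(4K^2/\tau)}\,\rceil$. If $2d\le k\le K$, then any $K$-label query with tolerance $\tau$ can be answered efficiently by one $k$-label query with tolerance $(\tau/4K^2)^{97K/k}$.*

**Proof:** For each $x$, let $P_x$ be the Legendre expansion of $B_K\phi(x,\cdot)$ truncated at degree $d$. Then $\|P_x\|_2\le1$. By the second part of Lemma 3.2, the uniform error of the truncation is at most
$$K\sqrt{2K+1}\,e^{-d^2/(6K)}\le\tau/2.$$
By the first part, $P_x=B_kg_x$ with
$$|g_x|\le(d+1)e^{4d^2/k}\le(d+1)(4K^2/\tau)^{96K/k}.$$
Rescale $g_x(j)$ to lie in $[-1,1]$. An answer with the stated tolerance then determines $\mathbf E\,g_x(j)$ to within $\tau/2$. The map from $\phi(x,\cdot)$ to $g_x$ is linear, and its matrix is rational and computable in polynomial time. ■

## 4 Panels of judges

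We now start on the separations. Suppose that $N\ge2$ judges hold opinions $\xi\in\{0,1\}^N$ about an instance, and let $|\xi|$ be the number of ones. A *rule* is an efficiently computable, rational-valued function $v:\{0,\dots,N\}\to[0,1]$ with $v(N-w)=1-v(w)$. It assigns the instance probability $v(|\xi|)$. The rule has *gap* $\Delta>0$ if $v(w+1)-v(w)\ge\Delta$ for every $w<N$.

We want the parity of $\xi$ to be visible with $K$ labels and invisible with $k$.

- The rule is *$K$-readable with margin $\beta$* if some $g:\{0,\dots,K\}\to[-1,1]$ satisfies $(-1)^w(B_Kg)(v(w))\ge\beta$ for all $w$. Such a $g$ can be found by linear programming.
- The rule is *$k$-blind with error $\eta$* if there are polynomial-time functions $i(\omega)\in\{1,\dots,N\}$ and $Y(\omega,\xi)\in\{0,1\}^k$, where $\omega$ is a random string, with two properties. First, $Y(\omega,\xi)$ does not depend on coordinate $i(\omega)$ of $\xi$. Second, for every $\xi$, the law of $Y(\omega,\xi)$ is within total variation distance $\eta$ of $k$ independent labels with mean $v(|\xi|)$.

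Let $\nu$ be the law of the $k$ labels when $\xi$ is uniform. Let $\nu_b$ be their law when $\xi$ is uniform among vectors of parity $b$. Under $\nu$, each label is a fair bit. Any $N-1$ opinions are uniform in all three cases, so a blind rule satisfies
$$d_{\mathrm{TV}}(\nu_b,\nu)\le2\eta.\tag{1}$$

### 4.1 A random judge

**Lemma 4.1** *Let $N=k+1$. The rule $v(w)=w/N$ has gap $1/N$, is $k$-blind with error $2^{-n}$, and is $K$-readable with margin $(4e)^{-N}$ for every $K>k$.*

**Proof:** Generate each label by consulting a uniformly random judge. Some judge is never consulted, and $i(\omega)$ is the first such judge. The error comes only from sampling indices with fair bits.

For readability, let $y_1,\dots,y_N$ be the first $N$ labels, and consider
$$\prod_{r=1}^N\left(\frac{r-1/2}{N}-y_r\right)\in[-1,1].$$
When the labels have mean $w/N$, the expectation is $N^{-N}\prod_r(r-1/2-w)$. This has sign $(-1)^w$ and magnitude at least
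$$\frac{w!\,(N-w)!}{(2N)^N}\ge\frac{N!}{(4N)^N}\ge(4e)^{-N}.$$
Averaging over all orderings of the $K$ labels gives a function of their sum with the same expectation. ■

### 4.2 A majority of unreliable judges

The margin above is inverse-polynomial when $k=O(\log n)$. For larger $k$ we use a different panel.

**Lemma 4.2** *There is an absolute constant $C_0$ with the following property. Let $N$ be odd, $3\le N\le k$, and $K\ge C_0k$. Then there is a rule with gap $1/(4\sqrt{kN})$ that is $k$-blind with error $(3/4)^N+2^{-n}$ and $K$-readable with margin $e^{-C_0kN/K}/(3K)$.*

**Proof:** Let $\alpha=1/\lceil\sqrt{2k}\,\rceil$, so that $1/(2\sqrt k)\le\alpha\le1/\sqrt{2k}$. To produce a label, each judge independently reports his opinion with probability $(1+\alpha)/2$, and its opposite otherwise. The label is the majority report. This defines $v$.

*Gap.* Write $N=2m+1$. The difference $v(w+1)-v(w)$ is $\alpha$ times the probability that the other $2m$ reports are tied. Express the opinions of those judges as signs $x_r$, and let $o$ be a uniformly random balanced sign vector. The probability of a tie is
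$$4^{-m}\binom{2m}m\,\mathbf E_o\prod_r(1+\alpha x_ro_r)\ \ge\ \frac{(1-\alpha^2)^m}{2\sqrt m}\ \ge\ \frac{3}{4\sqrt{2N}}.$$
The first inequality uses Jensen's inequality and the fact that each $o_r$ is unbiased. Multiplying by $\alpha$ gives the stated gap $\Delta$.

*Blindness.* Let $P_0,P_1$ be the laws of one judge's $k$ reports under his two possible opinions, and put $\rho=\sum\min(P_0,P_1)$. By Cauchy–Schwarz,
$$2\rho\ge\Big(\sum\sqrt{P_0P_1}\Big)^2=(1-\alpha^2)^k\ge1/2.$$
Declare each judge *absent* independently with probability $\rho$. An absent judge's reports are drawn from $\min(P_0,P_1)/\rho$, without looking at his opinion. Any other judge's reports are drawn from the normalized remainder of $P_0$ or $P_1$, as appropriate. The reports then have the correct law.

Let $i(\omega)$ be the first absent judge. If there is none, which has probability at most $(3/4)^N$, set $i(\omega)=1$ and output all zeros. The distributions involved are exchangeable with explicit rational probabilities. They can therefore be sampled in polynomial time with total error $2^{-n}$.

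*Readability.* There is a $(2/\Delta)$-Lipschitz function from $[0,1]$ to $[-1,1]$ that equals $(-1)^w$ at each $v(w)$. Jackson's theorem gives a polynomial $P$ of degree $d=O(\sqrt{kN})=O(k)$ with $|P|\le3/2$ and $(-1)^wP(v(w))\ge1/2$. If $C_0$ is large enough, then $d\le K/2$. Lemma 3.2, applied with $K$ labels, now gives margin $e^{-4d^2/K}/(3(d+1))$. This is at least the stated margin for large enough $C_0$. ■

## 5 Efficient learning from the parity of the panel

Fix a rule that is $K$-readable with margin $\beta$, where $1/\beta$ is a known, polynomially bounded integer. Put $A=64n/\beta$, and let $q$ be the least prime exceeding $64nA^6$.

### 5.1 A parity pattern that reveals its key

A *key* $s\in\{0,1\}^n$ lists the coefficients of a polynomial over $\mathbb F_q$ of degree less than $n$. Let $G_s\in\{0,1\}^{\mathbb F_q^2}$ be the indicator of its graph, so that $\|G_s\|^2=q$.

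A *seed* $\sigma$ specifies a member of a standard $q^4$-wise independent family of maps
$$z\in\{0,1\}^n\ \longmapsto\ u_z\in\{-1,1\}^{\mathbb F_q^2}.$$
Seeds have polynomial length, and $u_z$ is computable in polynomial time. We regard $u_z$ as a table of signs on the plane, and sum it along the graph:
$$S_s(z)=\langle u_z,G_s\rangle.$$
This sum is odd, and hence nonzero. Let $b_s(z)=0$ if it is positive, and $b_s(z)=1$ otherwise.

The tables play the role of a randomness extractor. Their use together with a decoder is in the spirit of the extractor codes of Ta-Shma and Zuckerman [20].

**Lemma 5.1** *All but an $O(2^{-n})$ fraction of seeds have the following properties.*

1. *$|S_s(z)|\le3\sqrt{nq}$ for all $s$ and $z$.*
2. *For every $s$, each value of $b_s$ is taken on at least a third of all $z$.*
3. *Every distribution on $z$ whose point masses are at most $q^{-6}$ satisfies $\|\mathbf E[u_zu_z^T]-I\|_F\le15n$.*

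We call such seeds *good*.

**Proof:** By Hoeffding's inequality, the first property fails with probability at most $2^{2n}\cdot2e^{-9n/2}$.

For fixed $s$, the signs $(-1)^{b_s(z)}$ are unbiased and 4-wise independent. Their average over $z$ has fourth moment at most $3\cdot2^{-2n}$. Markov's inequality and a union bound over $s$ give the second property.

For the third, let $E=\binom{q^2}2\le q^4/2$. Let $U_z\in\{-1,1\}^E$ list the products of pairs of distinct entries of $u_z$. Choose a $1/2$-net of the unit sphere in $\mathbb R^E$ with at most $5^E$ members. For a member $a$ and a fixed $z$, hypercontractivity with $p=2n$ gives
$$\Pr\big[|\langle a,U_z\rangle|>4n\big]\le4^{-n}.$$
By $q^4$-wise independence, the probability that this event occurs at $q^4$ or more points $z$ is at most $(2^n4^{-n})^{q^4}$. Thus, except with probability $(5/4^n)^E$, every member of the net has fewer than $q^4$ exceptional points.

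Suppose this holds. For every distribution with point masses at most $q^{-6}$, and every $a$ in the net,
$$\langle a,\mathbf EU_z\rangle\le4n+q^4q^{-6}\sqrt E\le5n.$$
Hence $\|\mathbf EU_z\|\le10n$. The Frobenius norm in question equals $\sqrt2\,\|\mathbf EU_z\|$. ■

Say that a nonzero vector $f\in\mathbb R^{\mathbb F_q^2}$ *points to* $s$ if
$$|\langle f,G_s\rangle|\ge\|f\|\sqrt q/A.$$

**Lemma 5.2** *Given a nonzero rational vector $f$, one can compute in polynomial time a list containing every key to which $f$ points.*

**Proof:** Mark the points of the plane at which $|f|\ge\|f\|/(2A\sqrt q)$. There are at most $4A^2q$ of them.

Suppose $f$ points to $s$. The unmarked points of its graph contribute at most $\|f\|\sqrt q/(2A)$ in absolute value, so the marked points contribute at least as much. By Cauchy–Schwarz, the graph contains at least $q/(4A^2)$ marked points. Since $q>64nA^6$, this exceeds $\sqrt{n\cdot4A^2q}$, and list decoding applies. ■

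### 5.2 The class and its learning algorithm

For $w\in\{0,1\}^{N-1}$ and a bit $b$, let $\mathrm{ext}(w,b)\in\{0,1\}^N$ be $w$ followed by the bit that makes the total parity $b$. This map is linear over $\mathbb F_2$.

Fix a polynomial $\Lambda(n)$. A *tag* is a pair $t=(\sigma,\Gamma)$, encoded as a string of fixed polynomial length. Here $\sigma$ is a seed, and $\Gamma$ is an arbitrary circuit of size at most $\Lambda(n)$ that maps pairs $(s,z)$ to $N-1$ bits. Instances are pairs $(t',z)$ consisting of a tag and a point of $\{0,1\}^n$. Define
$$c_{t,s}(t',z)=\begin{cases}v\big(|\mathrm{ext}(\Gamma(s,z),\,b_s(z))|\big)&\text{if }t'=t,\\ v(0)&\text{otherwise.}\end{cases}$$
The class $\mathcal C(v)$ consists of all $c_{t,s}$ whose seed is good. Its members are computable by polynomial-size circuits. The device of carrying public information in the instance comes from Kearns and Valiant [14]. Blum [4] also uses examples that disclose the keys of a pseudorandom function.

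**Theorem 5.3** *The class $\mathcal C(v)$ is polynomially learnable from $K$ labels, by an algorithm that uses only statistical queries.*

**Proof:** Put $\theta=\epsilon\gamma^2/4$. It suffices to find $h$ with $\mathbf E_D(h-c)^2\le4\theta$. Let $g$ witness the readability of $v$.

Statistical queries can find heavy strings. For a threshold $\theta'$, extend prefixes one bit at a time, estimate their masses to within $\theta'/4$, and keep those whose estimates are at least $3\theta'/4$. Every string of mass at least $\theta'$ survives. Every surviving prefix has mass at least $\theta'/2$, so at most $2/\theta'$ survive at each length.

The algorithm is as follows.

1. Find a list of tags using threshold $\theta$, and a list $H$ of instances using threshold $\theta q^{-6}$.
2. Estimate $c(x)$ to within $\theta$ for each $x\in H$. Let $h_0$ take these estimates, clipped to $[0,1]$, on $H$, and the value $v(0)$ elsewhere.
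3. For each listed tag $t$, let $R_t$ be the set of instances outside $H$ that carry this tag. Using the seed in $t$, estimate
$$\mu=\mathbf E[g(j)u_z\mid R_t],\qquad W=\mathbf E[u_zu_z^T\mid R_t].$$
Use a tolerance that ensures $\|\hat\mu-\mu\|\le\beta/(12\sqrt n)$ and $\|\hat W-W\|_F\le1/4$ whenever $D(R_t)>\theta$.
4. Apply Lemma 5.2 to $\hat\mu$ and to each row of $\hat W-I$, skipping zero vectors. Each key $s$ obtained gives a candidate $c_{t,s}$.
5. Estimate the quadratic loss of $h_0$ and of every candidate to within $\theta$. Output the function with the least estimate.

Each conditional expectation that must be accurate is a ratio with an inverse-polynomial denominator. The running time and the reciprocals of the tolerances are therefore polynomial. It remains to show that some function considered in step 5 has quadratic distance at most $2\theta$ from the target.

Let the target be $c_{t,s}$. If $D(R_t)\le\theta$, then $h_0$ has quadratic distance at most $\theta^2+\theta$, as required. Otherwise $t$ is listed, and $D$ conditioned on $R_t$ has point masses at most $q^{-6}$. Lemma 5.1 gives $\|W-I\|_F\le15n$. We show that step 4 then finds $s$ itself. All remaining expectations are conditioned on $R_t$.

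*Case 1: $\mathbf ES_s^2\ge q/2$.* The first property of a good seed gives $\mathbf E|S_s|\ge\sqrt q/(6\sqrt n)$. At each instance, the mean of $g(j)$ has the sign of $S_s(z)$ and magnitude at least $\beta$. Hence
$$\langle\mu,G_s\rangle\ge\frac{\beta\sqrt q}{6\sqrt n}.$$
For any unit vector $a$, Cauchy–Schwarz gives $\langle\mu,a\rangle^2\le a^TWa\le16n$. Therefore $\|\hat\mu\|\le5\sqrt n$, while $\langle\hat\mu,G_s\rangle\ge\beta\sqrt q/(12\sqrt n)$. So $\hat\mu$ points to $s$.

*Case 2: $\mathbf ES_s^2<q/2$.* Here the distribution favors near-ties, and this itself reveals the key. We have $G_s^T(I-W)G_s>q/2$, and so $\|(W-I)G_s\|>\sqrt q/2$. Consequently
$$\|(\hat W-I)G_s\|\ge\sqrt q/4,\qquad\|\hat W-I\|_F\le16n.$$
Comparing these as sums of squares over rows, some nonzero row $f$ satisfies $|\langle f,G_s\rangle|\ge\|f\|\sqrt q/(64n)$. This row points to $s$. ■

The proof places no condition on $\Gamma$. We are thus free to choose that circuit to make learning from fewer labels hard.

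## 6 A lower bound for statistical queries

In this section and the next, assume also that $v$ has gap $\Delta\ge1/\mathrm{poly}(n)$ and is $k$-blind with error $\eta$. We take the polynomial $\Lambda$ large enough to accommodate the circuits constructed below. None of their sizes depends on $\Lambda$.

Let $D_t$ be the distribution with fixed tag $t$ and uniform $z$. At most one value of $v$ is at distance less than $\Delta/2$ from $1/2$. Thus, for one of the two parities, we always have $|c-1/2|\ge\Delta/2$. By the second property of a good seed, the best decision rule for $c_{t,s}$ under $D_t$ has error at most $1/2-\Delta/6$. It follows that
$$\text{every }(\Delta/12)\text{-good decision rule has error at most }1/2-\Delta/12.\tag{2}$$

**Theorem 6.1** *Let $\tau_0=4\eta+2^{-n/8}$, and suppose that $\tau_0<\Delta/6$. Consider any algorithm making at most $2^{n/8}$ queries with $k$ labels and tolerance at least $\tau_0$. For some target in $\mathcal C(v)$, some distribution and some valid answers, it finds a $(\Delta/12)$-good decision rule with probability $o(1)$.*

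**Proof:** We use a spectral form of the argument of Blum et al. [5]. Fix a good seed, and draw $\Gamma$ from a 4-wise independent family on pairs $(s,z)$. For $0\le j\le k$, define a $2^n\times2^n$ matrix by
$$\Psi_j(z,s)=\Pr[j\text{ ones at }(t,z)\text{ under }c_{t,s}]-\Pr_{\nu_{b_s(z)}}[j\text{ ones}].$$
Over the choice of $\Gamma$, its entries lie in $[-1,1]$, have mean zero, and are 4-wise independent.

The sum of the fourth powers of the singular values of $2^{-n}\Psi_j$ is
$$\mathbf E_{z,z',s,s'}\big[\Psi_j(z,s)\Psi_j(z,s')\Psi_j(z',s)\Psi_j(z',s')\big].$$
Terms with $z\ne z'$ and $s\ne s'$ have mean zero over $\Gamma$. We can therefore fix $\Gamma$ so that the operator norms satisfy
$$\sum_j\|2^{-n}\Psi_j\|^4\le(k+1)2^{1-n}.$$

The *reference answer* to a query $\phi$ is its expectation when the instance is drawn from $D_t$ and the labels are drawn independently of it from $\nu$. By (1), the true answer for key $s$ differs from the reference answer by at most $4\eta+|d(s)|$, where
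$$d(s)=\sum_j\mathbf E_z\big[\phi((t,z),j)\,\Psi_j(z,s)\big].$$
The root mean square of $d(s)$ over uniform $s$ is at most
$$\sum_j\|2^{-n}\Psi_j\|\le(k+1)2^{(1-n)/4}.$$
So the reference answer is within $\tau_0$ of the truth for all but a $2(k+1)^22^{-n/4}$ fraction of keys.

Fix the algorithm's coins and give it reference answers. Its queries and its output $h$ are then independent of $s$. Append the query $(2h(x)-1)(2j/k-1)$. Its reference answer is zero, and its true answer is one minus twice the predictive error of $h$.

By a union bound, for all but an $o(1)$ fraction of keys, all the answers are valid and $h$ has error at least $1/2-\tau_0/2$. By (2), such an $h$ is not $(\Delta/12)$-good. Averaging over the coins gives a single key for which the algorithm fails with probability $1-o(1)$, against the oracle that returns the reference answer whenever it is valid. ■

## 7 A lower bound for all efficient algorithms

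Our assumption is the hardness of Regev's learning with errors problem [18] with a subexponential modulus-to-noise ratio. That is, for some constant $\zeta>0$, polynomial-size circuits cannot distinguish LWE samples in dimension $d$ from uniform with non-negligible advantage, for moduli up to $2^{d^\zeta}$ and Gaussian noise of polynomial width. We call this *the LWE assumption*. It implies that pseudorandom functions exist [9]. We use it otherwise only through the following two results.

**Fact 7.1 (shift-hiding functions; Peikert and Shiehian [16])** *Fix polynomial bounds on the size and output length of circuits $J$ on $\{0,1\}^n$. Under the LWE assumption, there are polynomial-time algorithms that generate a master key $mk$, derive a shifted key $sk_J$ from $mk$ and $J$, and deterministically evaluate either key, such that:*

1. *for every $J$ and $z$, we have $\mathrm{SEval}(sk_J,z)=\mathrm{Eval}(mk,z)\oplus J(z)$ except with negligible probability;*
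2. *for any circuits $J,J'$ chosen before $mk$, the keys $sk_J$ and $sk_{J'}$ are computationally indistinguishable.*

We have folded the public parameters into the keys. The construction in [16] gives the first identity modulo a large integer, up to an error negligible relative to the modulus. To obtain bits, scale the shift by half the modulus, add to both evaluations a uniform offset stored in both keys, and record which half of the range results. Independent copies give longer outputs.

**Fact 7.2 (key-dependent encryption; Barak et al. [3], see also Applebaum [2])** *Under the LWE assumption, there is an efficient generator of secret keys $s\in\{0,1\}^n$ with the following property. For every polynomial size bound, there are efficient encryption and decryption algorithms for these keys, with negligible decryption error, such that $\mathrm{Enc}_s(f(s))$ is computationally indistinguishable from an encryption of zeros of the same length. This holds for every circuit $f$ within the bound that is chosen independently of $s$.*

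In those constructions, key generation does not depend on the size bound. The security parameter is scaled polynomially, and the key padded, to make its length $n$.

**Theorem 7.3** *Under the LWE assumption, for every polynomial-time algorithm using examples with $k$ labels, there are a target in $\mathcal C(v)$ and a distribution on which it finds a $(\Delta/12)$-good decision rule with probability at most $\mathrm{poly}(n)\,\eta+n^{-\omega(1)}$.*

**Proof:** The idea is to move the parity, undetectably, onto the judge whom the labels ignore. The labels then no longer depend on $s$, which breaks the circularity.

We choose the target at random. Draw a seed $\sigma$, an encryption key $s$, a master key $mk$, and independent keys $\kappa,\kappa'$ for pseudorandom functions. Here $F_\kappa(z)$ has the length of the string $\omega$ in the definition of blindness, and $F_{\kappa'}(z)$ has $N-1$ bits. Let $sk$ be a shifted key for the zero circuit, and put
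$$e=\mathrm{Enc}_s(\kappa',sk).$$
The circuit $\Gamma_e$ has $e$ built in. Given a key and a point $z$, it decrypts $e$ with that key, parses the result as $(\kappa',sk)$, and returns $F_{\kappa'}(z)\oplus\mathrm{SEval}(sk,z)$.

The tag is $t=(\sigma,\Gamma_e)$, the target is $c_{t,s}$, and the distribution is $D_t$. Except with negligible probability, the seed is good and decryption with $s$ is correct.

Consider an efficient observer who receives $m=\mathrm{poly}(n)$ examples. Their points $z$ are distinct except with negligible probability. We change the experiment in five steps.

*Step 1.* Generate the labels at $z$ as $Y(F_\kappa(z),\xi(z))$, where
$$\xi(z)=\mathrm{ext}\big(F_{\kappa'}(z)\oplus\mathrm{SEval}(sk,z),\ b_s(z)\big).$$
The key $\kappa$ is used nowhere else. By pseudorandomness and blindness, the observer's acceptance probability changes by at most $m\eta$ plus a negligible amount.

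*Step 2.* Let $\delta(z)\in\{0,1\}^N$ be the unit vector at position $i(F_\kappa(z))$, and let $\delta'(z)$ be its first $N-1$ coordinates. Replace $sk$, both in $e$ and in the labels, by a shifted key for
$$J_s(z)=b_s(z)\,\delta'(z).$$
The circuit $J_s$ is independent of $mk$. The whole experiment can be generated from $sk,\sigma,s,\kappa,\kappa'$ without $mk$. By the second part of Fact 7.1, the change is negligible.

*Step 3.* Put
$$\xi^0(z)=\mathrm{ext}\big(F_{\kappa'}(z)\oplus\mathrm{Eval}(mk,z),\ 0\big).$$
Since $\mathrm{ext}$ is linear and $\mathrm{ext}(\delta'(z),1)=\delta(z)$, the first part of Fact 7.1 gives
$$\xi(z)=\xi^0(z)\oplus b_s(z)\delta(z)$$
at all $m$ points, except with negligible probability. These two vectors can differ only in the coordinate that $Y$ ignores. We may therefore generate the labels as $Y(F_\kappa(z),\xi^0(z))$.

*Step 4.* The key $s$ now enters only through $e$. Fix $\sigma,mk,\kappa,\kappa'$ and the coins used to derive the shifted key. The plaintext $(\kappa',sk_{J_s})$ is then computed from $s$ by a circuit of fixed polynomial size. We choose the encryption scheme of Fact 7.2 for this size. Replacing $e$ by an encryption of zeros makes a negligible change.

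*Step 5.* The keys $\kappa$ and $\kappa'$ are now used only to evaluate their functions at the sample points. Replace both functions by random ones. The vectors $\xi^0(z)$ become independent and uniform of even parity. Since $Y$ ignores one coordinate, we may equally take them uniform in $\{0,1\}^N$. At a further cost of $m\eta$, the label vectors are independent draws from $\nu$, independent of all the instances.

Finally, consider the observer who runs the learning algorithm and tests its decision rule on the first labels of $O(n/\Delta^2)$ fresh examples. It accepts if the empirical error is at most $1/2-\Delta/24$. In the original experiment, by (2) and Hoeffding's inequality, a $(\Delta/12)$-good rule is accepted except with probability $2^{-n}$. In the last experiment, the test labels are independent fair bits, so the observer accepts with probability at most $2^{-n}$.

The algorithm's average success probability is thus at most $2m\eta+n^{-\omega(1)}$. Since almost all seeds are good, some target in $\mathcal C(v)$ satisfies the claimed bound. ■

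## 8 The hierarchy

We can now state the main results.

**Theorem 8.1** *Let $1\le k=O(\log n)$. There is a class of p-concepts, computable by polynomial-size circuits and taking values in $\{0,\frac1{k+1},\dots,1\}$, with the following properties. Put $\epsilon_0=1/(12(k+1))$.*

1. *The class is polynomially learnable from $k+1$ labels, using statistical queries.*
2. *Any algorithm that uses $k$-label queries and finds an $\epsilon_0$-good decision rule with probability $1/2$, for all targets and distributions, needs more than $2^{n/8}$ queries or tolerance below $2^{-n/9}$.*
3. *Under the LWE assumption, no polynomial-time algorithm achieves that goal from examples with $k$ labels.*

**Proof:** Use the rule of Lemma 4.1, whose margin $(4e)^{-(k+1)}$ is at least inverse-polynomial. Apply Theorems 5.3, 6.1 and 7.3 with $\Delta=1/(k+1)$ and $\eta=2^{-n}$. ■

For constant $k$, Theorem 3.1 shows that no class with a fixed set of $k+1$ rational values has the first two properties. For $k=1$ we obtain a class with values $0$, $1/2$ and $1$ that, under the LWE assumption, is not polynomially learnable in the model of Kearns and Schapire, but becomes so when each instance is labeled twice.

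**Theorem 8.2** *Let $k(n)\le K(n)$ be polynomially bounded and efficiently computable. The following are equivalent.*

1. *Some class is SQ-learnable from $K$ labels but not from $k$ labels, in the inverse-polynomial sense of Section 2.1.*
2. *There is an infinite set of $n$ on which $k<K$, and along which either $k=O(\log n)$ or $K/k\to\infty$.*

*When these conditions and the LWE assumption hold, the class can be chosen so that no algorithm learns it polynomially from $k$ labels.*

**Proof:** Suppose that the second condition fails. Lengths with $k=K$ need no simulation, and finitely many other lengths may be ignored. Along the remaining lengths, $k/\log n\to\infty$ and $K/k$ is bounded. For any inverse-polynomial $\tau$, the degree in Theorem 3.3 is then $O(\sqrt{k\log n})=o(k)$. That theorem simulates every $K$-label query with inverse-polynomial tolerance, so the first condition fails.

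Now suppose that the second condition holds. We use a class $\mathcal C(v)$ at the lengths specified below, and a single constant p-concept at all other lengths.

If, for some constant $a$, infinitely many $n$ satisfy $k<K$ and $k\le a\lg n$, use Lemma 4.1 at those lengths.

Otherwise, there is an infinite sequence of lengths along which both $k/\log n$ and $K/k$ tend to infinity. At every $n\ge8$ with $k\ge3$ and $K\ge C_0k$, use Lemma 4.2, taking $N$ to be the largest odd integer not exceeding
$$\min\{k,\ (K/k)\lg n\}.$$
The margin is at least inverse-polynomial because $kN/K\le\lg n$. Along the sequence, $N/\log n\to\infty$, and hence $\eta=n^{-\omega(1)}$.

In both cases Theorem 5.3 gives an efficient algorithm with $K$ labels. The gap is at least inverse-polynomial, and $\eta$ is negligible along an infinite sequence of lengths. Theorem 6.1 therefore rules out efficient $k$-label query algorithms for finding a $(\Delta/12)$-good decision rule. Under the LWE assumption, Theorem 7.3 rules out all efficient algorithms. A sufficiently accurate inverse-polynomial model of probability would yield such a rule, so no such model can be found either. ■

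## 9 Conclusions and open problems

The number of labels per instance is a computational resource in the p-concept model. For statistical query learning to inverse-polynomial accuracy, each additional label enlarges the family of learnable classes while there are only logarithmically many. Beyond that range, only the order of magnitude matters. Under the LWE assumption, all of our separations hold against arbitrary efficient learners.

The simulations of Section 3, however, are proved only for statistical queries. Can an arbitrary efficient learner that uses $2k$ labels be simulated with $k$, when $k=\omega(\log n)$? Our estimators take negative values, so they do not give a way to manufacture examples.

It would also be good to weaken the cryptographic assumption. We need more than pseudorandom functions because the hidden parities determine the key that hides them. Do one-way functions suffice for Theorem 8.1?

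Finally, our classes were built for the purpose, and their learning algorithms have large polynomial running times. We leave open whether some familiar family of p-concepts realizes every level of the hierarchy.
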